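# How Green Can the Grass Get?

Claude

*Autonomous unpublished manuscript*

**High-Incumbent Limits for Search in Rounds on Exponentiated Gaussian Landscapes**

## Abstract

How much can a trial be worth to a firm that is already doing well? Take an exponentiated Gaussian landscape whose negative log-correlation is a metric, with all correlations near one available. Cotton (2026) showed that one trial then adds asymptotically $0.2024\ldots/b$ to the log-value of an incumbent of height $b$. We determine how far this constant can rise when $n$ noiseless trials are run in $r$ rounds, again letting $b\to\infty$ first. Over all metric landscapes and budgets, the best constant per trial is $\frac12-\Theta(e^{-\gamma r})$, with $\gamma=\log2\,\log3/\log6$. If the metric must embed in $L^1$, the best constant is the value of a scalar control problem. That value is Cotton's constant for one round and $\frac12-\exp(-\sqrt{\theta r}+O(r^{1/3}))$ for many, with $\theta=\frac12-\log\frac32$. The upper bounds hold for every budget. The matching examples use large budgets and, in the second class, include the infinite-dimensional Ornstein–Uhlenbeck sheet.

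## 1 Introduction

What does a rough landscape cost a searcher? Cotton (2026) gives an exact answer for one trial. Performance is $e^X$, where $X$ is a centered, unit-variance Gaussian field with correlation $R$. The searcher knows that her incumbent has log-performance $b$, evaluates one more location, and commits. Suppose $-\log R$ is a metric and all correlations near one are attainable. His Theorem 4 then gives her log-value as
$$b+\frac{A_\infty}{b}+o(1/b),\qquad A_\infty=\max_{c>0}\mathbb E\big(\sqrt{2c}\,Z-c\big)_+=0.202456\ldots,\tag{1}$$
with $Z$ standard normal, whichever such landscape she faces.

On a smooth landscape trials can measure a gradient. Each can then be worth $1/(2b)$, and no landscape pays more. It is tempting to read the gap between $A_\infty$ and $\frac12$ as the price of the triangle inequality, payable on every trial.

That reading fails once trials can react to one another. What the triangle inequality limits is how quickly the gap closes as the budget is divided into more rounds. We determine this speed for Cotton's class. We also determine it for the subclass whose metric embeds in $L^1$, which contains the Ornstein–Uhlenbeck (OU) line and his powered-exponential examples.

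| Landscapes | Best gain per trial in $r$ rounds | Rounds needed to reach $\frac12-\varepsilon$ |
|---|---|---|
| all | $\frac12$ | $1$ |
| metric | $\frac12-\Theta(e^{-\gamma r})$ | $\log_2\frac1\varepsilon+\log_3\frac1\varepsilon+O(1)$ |
| metric embeds in $L^1$ | $\frac12-e^{-\sqrt{\theta r}+O(r^{1/3})}$ | $(1+o(1))\,\theta^{-1}\log^2\frac1\varepsilon$ |

*Table 1: Gains in units of $1/b$ as $b\to\infty$, optimized over landscapes in the class and over budgets.*

The constants are
$$\gamma=\frac{\log2\,\log3}{\log6}=0.4250\ldots,\qquad \theta=\frac12-\log\frac32=0.0945\ldots$$

The bases two and three come from two triangles. One has a vertex at the incumbent and allows an efficient search at most to double its cumulative spending each round. The other joins three possible final commitments and allows the unspent budget to shrink at most threefold. An explicit landscape achieves both speeds.

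In $L^1$ a location is a set of features, each present or absent. The posterior mean of each feature is a martingale, and an efficient search must steer it close to $0$ or $1$ with Gaussian steps. This takes much longer. With a single step it returns exactly $A_\infty$, so Cotton's constant is the first term of a sequence of sharp constants tending to $\frac12$.

## 2 Related work

Callander (2011) modeled trial and error on a Brownian landscape. Cotton (2026) solved the mean-reverting problem with one trial, where the knowledge gradient of Frazier, Powell and Dayanik (2009) is optimal, and left longer horizons open. His paper is the closest to ours. Identity (2) below is a many-trial form of his observation that the final placement is a projection.

Limited adaptivity has been studied under other objectives. Li and Scarlett (2022) bound regret for kernel bandits with few batches. Jiang et al. (2018) separate batch from sequential active search, using a tree that a sequential policy can descend. Wüthrich, Schölkopf and Krause (2021) compare the value found under a Gaussian prior with the global maximum. We know of no earlier bounds in terms of rounds for the two classes considered here.

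The geometry is classical. Metrics that are squared Hilbert distances go back to Schoenberg (1938), and they correspond to the sets without obtuse angles of Danzer and Grünbaum (1962). Deza and Laurent (1997) cover the $L^1$ theory. Khot and Vishnoi (2015) showed that the two classes of metrics are far apart in distortion. Our results separate them by the number of rounds a searcher needs.

Steering coordinatewise martingales toward the vertices of a cube is also an established idea. We borrow it from discrepancy theory (Lovett and Meka 2015), rounding (Eldan and Naor 2019), and spin glasses (Montanari 2019). Gurel-Gurevich, Peres and Zeitouni (2014) steer a martingale to a target with increments bounded and variances bounded below, and obtain polynomial rates. In our control problem the variance is free and the obstacle is the Gaussian tail.

## 3 The model: $n$ trials in $r$ rounds

A *landscape* is a centered, unit-variance Gaussian field $X$ with known correlation $R$ and an incumbent location $o$. We write $X_t=g(v_t)$, where the $v_t$ are unit vectors in a separable Hilbert space $H$ and $g$ is the centered Gaussian process with $\mathbb E\,g(u)g(v)=\langle u,v\rangle$.

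The searcher knows $X_o=b$. She evaluates $X$ without noise at no more than $n$ locations, in at most $r$ rounds. The size and locations of a round may depend on all earlier rounds. She then commits to any location $t$ and receives $e^{X_t}$. Policies are Borel. Randomization adds nothing, since one can condition on the random seed.

Let $V_X(b;n,r)$ be the supremum of her expected payoff, and define the *high-incumbent gain*
$$\Gamma_X(n,r)=\limsup_{b\to\infty}\,b\,\big(\log V_X(b;n,r)-b\big).$$
Staying put shows $\Gamma_X\ge0$, and (1) gives $\Gamma_X(1,1)=A_\infty$. Every lower bound below also holds with $\liminf$ in this definition.

A landscape is *metric* if $R>0$ and $R(s,t)\ge R(s,u)R(u,t)$ for all triples. It is an *$\ell_1$ landscape* if $-\log R(s,t)=\|f_s-f_t\|_1$ for some functions $f_t\in L^1(\mathbb R)$.

The second class lies inside the first. It contains the fields $e^{-\lambda\|s-t\|^\alpha}$, $0<\alpha\le1$, in every Euclidean dimension, since these powers of Euclidean distance embed in Hilbert space and hence in $L^1$ (Schoenberg 1938; Deza and Laurent 1997). It also contains the *OU sheet*, which is indexed by finitely supported real sequences and has $R(s,t)=e^{-\|s-t\|_1}$.

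## 4 The linear game

Fix $T\subset H$ with $0\in T$. In the *linear game*, a trial at $t$ reveals $g(t)$, and committing to $F\in T$ pays
$$Y_F=g(F)-\tfrac12\|F\|^2 .$$
Let $G_T(n,r)$ be its value when trials must lie in $T$, and $\bar G_T(n,r)$ its value when they may lie anywhere in $H$.

Fix a nonrandomized policy. Orthogonalizing the trials of round $j$ against the earlier ones gives orthonormal vectors $e_{j1},\dots,e_{jk_j}$, determined by the earlier rounds. Given those rounds, the variables $Z_{ji}=g(e_{ji})$ are independent standard normals. Pad them with unused normals to a vector $Z_j\in\mathbb R^n$. The commitment $F$ is then a function of the independent vectors $Z_1,\dots,Z_r$.

The posterior mean of $g(t)$ after round $j$ is $\langle M_j,t\rangle$, where
$$M_0=0,\qquad M_j=M_{j-1}+\sum_{i\le k_j}Z_{ji}\,e_{ji}.$$
Put $n_j=\mathbb Ek_j$, $N=\sum_jn_j=\mathbb E\|M_r\|^2\le n$, and $D=\mathbb E\|F-M_r\|^2$. Completing the square,
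$$\mathbb EY_F=\mathbb E\big[\langle M_r,F\rangle-\tfrac12\|F\|^2\big]=\tfrac12(N-D).\tag{2}$$
Each informative trial earns one half. The searcher gives back half the squared distance between the point she would like to choose and the point she does choose.

**Lemma 1 (Transfer).** *Fix $n$ and $r$.*

*(a) For any landscape, $\Gamma_X(n,r)\le\limsup_{b\to\infty}\bar G_{T_b}(n,r)$, where $T_b$ is the set of vectors $(b-1)(v_t-v_o)$.*

*(b) Let $T$ be finite. Suppose that for large $b$ the landscape has locations $t_b$, $t\in T$, with $0_b=o$ and $-2b^2\log R(s_b,t_b)\to\|s-t\|^2$. Then $\Gamma_X(n,r)\ge G_T(n,r)$.*

*Proof.* (a) Write $\lambda=R(o,t)$. A trial at $t$ reveals $g(v_t-\lambda v_o)$, so a policy on the landscape is a policy in the linear game with trials orthogonal to $v_o$. The posterior mean of $X_t$ is $b\lambda+\langle M_r,v_t-v_o\rangle$. Its posterior variance is at most $1-\lambda^2\le2(1-\lambda)=\|v_t-v_o\|^2$. With $f=(b-1)(v_t-v_o)$, this gives
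$$\log\mathbb E[e^{X_t}\mid\text{data}]-b\le\frac{\langle M_r,f\rangle-\frac12\|f\|^2}{b-1}.$$
Let $W$ be the positive part of the numerator at the chosen location. Since $0\in T_b$, we have $\mathbb EW\le\bar G_{T_b}(n,r)$. Also $0\le W\le\frac12\sum_j\|Z_j\|^2$. Hence $\mathbb Ee^{W/(b-1)}\le1+\bar G_{T_b}(n,r)/(b-1)+O_{n,r}(b^{-2})$, uniformly over policies.

(b) Given $X_o=b$, the Gaussian vector $Y^b_t=b(X_{t_b}-b)$ has means tending to $-\frac12\|t\|^2$ and covariances tending to $\langle s,t\rangle$. These are the moments of $Y$. Take a nonrandomized policy for the linear game and delete any trial that is linearly dependent on its predecessors, since its answer can be computed. Run this policy on $Y^b$.

Then $\mathbb EY^b_F$ is a finite sum of terms $\mathbb E[Y^b_t;(Y^b_{t_1},\dots,Y^b_{t_k})\in B]$, with $B$ Borel and $t_1,\dots,t_k$ linearly independent. Each term integrates an affine function against a Gaussian density over $B$. The parameters converge and the limiting density is nondegenerate, so $\mathbb EY^b_F\to\mathbb EY_F$. Jensen's inequality gives $b(\log V_X-b)\ge\mathbb EY^b_F$. □

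**Proposition 1 (One half per trial).** *Every landscape has $\Gamma_X(n,r)\le n/2$. Equality holds with one round for $R(s,t)=e^{-\|s-t\|^2/2}$ on $\mathbb R^n$.*

*Proof.* The bound follows from (2) and Lemma 1(a). For equality, let $T$ contain $0$, an orthonormal basis, and a fine net of a large ball. Trying the basis gives $N=n$ with $D$ arbitrarily small. Apply Lemma 1(b) with $t_b=t/b$. □

## 5 Two triangles: a ceiling for metric landscapes

Call $T$ *non-obtuse* if $\langle x-y,z-y\rangle\ge0$ for all $x,y,z\in T$. Equivalently, squared distance is a metric on $T$.

**Theorem 1 (Metric ceiling).** *For every metric landscape and all $n,r\ge1$,*
$$\Gamma_X(n,r)\le n\Big(\frac12-\frac{e^{-\gamma r}}{500}\Big).$$

*Proof.* Since $1-R(s,t)\le1-R(s,u)R(u,t)\le(1-R(s,u))+(1-R(u,t))$, each $T_b$ is non-obtuse. By Lemma 1(a) and (2), it suffices to show that $N\le250\,e^{\gamma r}D$ for any policy committing to a non-obtuse set that contains $0$. Assume $D<\infty$. Write $\|\cdot\|_2=(\mathbb E\|\cdot\|^2)^{1/2}$, and put
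$$P_j=\sum_{i\le j}n_i,\qquad Q_j=\sum_{i>j}n_i .$$

*Spending can at most double.* Run the policy twice, with the same $Z_1,\dots,Z_{j-1}$, opposite values of $Z_j$, and independent later rounds. The angle at $0$ gives $\langle F,F'\rangle\ge0$ for the two commitments. Let $\bar F,\bar F'$ be their conditional means given $Z_1,\dots,Z_j$. By conditional independence $\mathbb E\langle\bar F,\bar F'\rangle\ge0$, that is,
$$\|\bar F-\bar F'\|_2\le\|\bar F+\bar F'\|_2 .$$
Conditional expectation is a contraction, so $\bar F$ and $\bar F'$ are within $\sqrt D$ of $M_j$ and $M'_j$ in $\|\cdot\|_2$. Also $\|M_j-M'_j\|_2=2\sqrt{n_j}$ and $\|M_j+M'_j\|_2=2\sqrt{P_{j-1}}$. Thus $\sqrt{n_j}\le\sqrt{P_{j-1}}+2\sqrt D$, whence $\sqrt{P_j}\le\sqrt{2P_{j-1}}+2\sqrt D$. Iterating from $P_0=0$,
$$P_j\le\Big(\frac2{\sqrt2-1}\Big)^2\,2^jD\le24\cdot2^jD.\tag{3}$$

*The remainder can shrink at most threefold.* Now run the policy three times, sharing the rounds before $j$ and using independent rounds after $j$. In round $j$ use $Z$ and $\frac12Z\pm\frac{\sqrt3}2Z'$, where $Z,Z'$ are independent standard normal vectors. Each run has the correct law. Call the commitments $F^0$ and $F^\pm$. The angle at $F^0$ gives
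$$\|F^+-F^-\|\le\|F^++F^--2F^0\| .$$
Replace each commitment by its own $M_r$, at a total cost of $6\sqrt D$ in $\|\cdot\|_2$. The increments after round $j$ are conditionally independent and centered, so
$$\sqrt{3n_j+2Q_j}\le\sqrt{n_j+6Q_j}+6\sqrt D .$$

Suppose $Q_{j-1}>3Q_j$. The two radicands differ by $2(Q_{j-1}-3Q_j)$ and are both at most $3Q_{j-1}$. Their roots therefore differ by at least
$$\frac{Q_{j-1}-3Q_j}{\sqrt{3Q_{j-1}}}\ge\frac{\sqrt{Q_{j-1}}-\sqrt{3Q_j}}{\sqrt3}.$$
So in every case $\sqrt{Q_{j-1}}\le\sqrt{3Q_j}+6\sqrt{3D}$. Iterating from $Q_r=0$,
$$Q_j\le\Big(\frac{6\sqrt3}{\sqrt3-1}\Big)^2\,3^{r-j}D\le202\cdot3^{r-j}D.\tag{4}$$

Take $j=\lceil r\log3/\log6\rceil$. Then $2^j\le2e^{\gamma r}$ and $3^{r-j}\le e^{\gamma r}$, so $N=P_j+Q_j\le250\,e^{\gamma r}D$. □

## 6 A landscape that matches the exponent

The proof suggests a schedule in which batches first double and then shrink by a factor of three. We build a landscape on which this schedule wastes almost nothing.

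**Theorem 2 (Tree code).** *There is a metric landscape, with every correlation in $(0,1]$ attainable from $o$, such that for every $r\ge1$,*
$$\liminf_{n\to\infty}\frac{\Gamma_X(n,r)}n\ge\frac12-\frac32e^{-\gamma r}.$$

*Proof.* Fix $r$ with $3e^{-\gamma r}\le1$; for other $r$ the claim is trivial. Put $r_1=\lfloor r\log3/\log6\rfloor$ and $r_2=r-r_1$. For a large multiple $m$ of $6^r$, set
$$\alpha=m2^{-r_1},\qquad\beta=m3^{-r_2},\qquad n_j=\begin{cases}\alpha\,2^{j-1}&j\le r_1,\\2\beta\,3^{r-j}&j>r_1.\end{cases}$$
Then $\alpha+\beta\le3me^{-\gamma r}$ and $n:=\sum_jn_j=2m-\alpha-\beta\ge m$. Summing the geometric series gives, for every $j$,
$$n_j\le\alpha+\sum_{i<j}n_i,\qquad \frac{n_j}2\le\beta+\sum_{i>j}n_i.\tag{5}$$

*The set.* Let $c=\log m$, with $m$ large enough that $\alpha,\beta\ge8c^2$. Let $\mathcal N_j$ be a finite, centrally symmetric $1$-net of
$$\Big\{z\in\mathbb R^{n_j}:\ \|z\|^2=n_j,\ \ \sum_iz_i=0,\ \ \max_i|z_i|\le c\Big\}.$$
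A *word* is a sequence $h=(z_1,\dots,z_r)$ with $z_j\in\mathcal N_j$, and $h_{<j}$ denotes its first $j-1$ entries. Take an orthonormal family consisting of one vector $e_0$, one vector $u_h$ per word, and $n_j$ vectors $e(h_{<j},i)$ per prefix of length $j-1$. Define
$$F_h=\sqrt\alpha\,e_0+\sum_{j=1}^r\sum_{i=1}^{n_j}z_{ji}\,e(h_{<j},i)+\sqrt\beta\,u_h,\qquad q_e=\frac{4c^2}{\sqrt\alpha}\,e_0+4c\,e,$$
where $e$ ranges over the vectors $e(h_{<j},i)$. Let $T$ consist of $0$, the *codewords* $F_h$, and the *probes* $q_e$.

*The set is non-obtuse.* If two words first differ in round $j$, then by (5)
$$\langle F_h,F_{h'}\rangle=\alpha+\sum_{i<j}n_i+\langle z_j,z'_j\rangle\in\big[0,\ \|F_h\|^2-\beta\big].$$
The inner product of a probe with any other point of $T$ lies in $[0,8c^2]$. All inner products are thus nonnegative, which settles the angles at $0$.

For distinct $x,y,z$ with $y\ne0$, a sufficient condition at $y$ is $\|y\|^2\ge\langle y,x\rangle+\langle y,z\rangle$. This holds when $y$ is a probe, because $\|y\|^2\ge16c^2$. It also holds when $y$ is a codeword and $x$ is not, because $\langle y,x\rangle\le\beta$ and $\langle y,z\rangle\le\|y\|^2-\beta$.

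It remains to treat three distinct codewords. Let $x_i,y_i,z_i$ be their round-$i$ components, each of squared norm $n_i$. Let $j$ be the later of the rounds at which the words of $x$ and $z$ first depart from that of $y$. In $\langle x-y,z-y\rangle$, the vectors $u_h$ contribute $\beta$ and the rounds before $j$ contribute nothing. Each round $i>j$ contributes $n_i+\langle x_i,z_i\rangle\ge0$.

If the words of $x$ and $z$ agree through round $j$, that round contributes $\|x_j-y_j\|^2\ge0$ and we are done. Otherwise each later round contributes exactly $n_i$, and round $j$ contributes
$$\tfrac12\|x_j-y_j+z_j\|^2-\tfrac12n_j\ge-\tfrac12n_j .$$
The total is nonnegative by (5).

*The policy.* Having chosen the prefix $h_{<j}$, try its $n_j$ probes. The vector $w=(g(e(h_{<j},i)))_i$ is standard normal given the past, and the probes reveal it up to a common additive constant. Since elements of $\mathcal N_j$ sum to zero, the searcher can choose $z_j\in\mathcal N_j$ to maximize $\langle z_j,w\rangle$. After round $r$ she commits to $F_h$.

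Let $\tilde w$ be $w$ minus its average. As $m\to\infty$, $\|\tilde w\|^2/n_j\to1$ and $\max_i|\tilde w_i|/c\to0$ in probability. With probability tending to one the maximum is therefore at least $(\sqrt{n_j}-1)\|\tilde w\|$, and by symmetry it is never negative. Its mean is at least $(1-o(1))n_j$. The terms $g(e_0)$ and $g(u_h)$ have mean zero, so
$$G_T(n,r)\ge(1-o(1))\,n-\tfrac12(n+\alpha+\beta)\ge n\big(\tfrac12-\tfrac32e^{-\gamma r}-o(1)\big).$$

*The landscape.* Place copies of $T/k$, for all $r$, $m$, and integers $k\ge1$, in mutually orthogonal subspaces. Add an orthogonal copy of $\{\mathbf 1_{[0,x]}:x\ge0\}\subset L^2(\mathbb R)$. Squared distances between different pieces add through the origin, so the union is non-obtuse. On it take $R(s,t)=e^{-\|s-t\|^2/2}$ and $o=0$. This is a metric landscape, and the last piece supplies all correlations.

Lemma 1(b) applies to the copy with $k=\lfloor b\rfloor$. The budgets used above form an arithmetic progression, and monotonicity in $n$ covers the others. □

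## 7 $\ell_1$ landscapes and a scalar control problem

A *controlled walk* is a process $\xi_j=\xi_{j-1}+s_jZ_j$ adapted to a filtration $(\mathcal F_j)$. The step size $s_j\ge0$ is square integrable and $\mathcal F_{j-1}$-measurable, and $Z_j$ is standard normal and independent of $\mathcal F_{j-1}$. Put $d(x)=\min(x,1-x)$, so that $|d(x)|$ is the distance from $x$ to $\{0,1\}$. Define
$$\delta_r=\inf\frac{\mathbb E\,d(\xi_r)^2}{\mathbb E\,\xi_r^2},$$
over controlled walks with $\xi_0=0$ and $\mathbb E\xi_r^2>0$. Since $x^2-d(x)^2=2(x-\frac12)_+$,
$$B_r:=\frac{1-\delta_r}2=\sup\frac{\mathbb E(\xi_r-\frac12)_+}{\mathbb E\,\xi_r^2}.\tag{6}$$

For $r=1$, the substitution $c=1/(2s_1^2)$ turns (6) into (1), so $B_1=A_\infty$. Two rounds already do strictly better. A second step of small size $s$, taken only when $|\xi_1-\frac12|\le s$, adds order $s^2$ to the numerator and order $s^3$ to the denominator.

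**Theorem 3 (Exact constant).** *Every $\ell_1$ landscape has $\Gamma_X(n,r)\le nB_r$ for all $n,r\ge1$. On the OU sheet, $\Gamma_X(n,r)/n\to B_r$ as $n\to\infty$, for every fixed $r$.*

*Proof of the upper bound.* Let $S_t$ be the region between the graphs of $f_o$ and $f_t$, so that $-\log R(s,t)$ is the area of $S_s\triangle S_t$. Let $\Pi$ be a planar Poisson process of intensity $\frac12$. The random signs $v_t=(-1)^{\Pi(S_t)}$ satisfy $\mathbb Ev_sv_t=R(s,t)$, so they represent the landscape in an $L^2$ space.

The elements of $T_b$ then take only the values $0$ and $-2(b-1)$. After changing sign and rescaling the measure, they are indicator functions in some $L^2(\mu)$. For almost every $\omega$, the process $M_j(\omega)$ is a controlled walk with $s_j^2=\sum_ie_{ji}(\omega)^2$. Committing to a set $S$ earns
$$\mathbb E\int_S\big(M_r-\tfrac12\big)\,d\mu\le\int\mathbb E\big(M_r-\tfrac12\big)_+d\mu\le B_r\,\mathbb E\|M_r\|^2\le nB_r .$$
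Apply Lemma 1(a). □

*Proof of the lower bound.* Fix a walk that nearly attains (6). Its step sizes can be realized as functions of the earlier $Z$'s and an independent seed. By fixing the seed and approximating in $L^2$, we may assume that $s_j=s_j(Z_1,\dots,Z_{j-1})$ takes at most $J$ values, all positive, for some finite $J$.

*Simulating the walk.* Play the linear game on indicators of subsets of $[0,m]$. Maintain a finite partition into intervals, initially trivial, such that every earlier trial is a union of these intervals. Maintain also labels $\zeta_1(\omega),\zeta_2(\omega),\dots$ that are constant on each interval.

In round $j$, group the points by the value $s$ of $s_j(\zeta_1(\omega),\dots,\zeta_{j-1}(\omega))$. For each nonempty group $E$, let $k=\lceil s^2|E|\rceil$ and cut every interval of $E$ into $k$ equal pieces. Let $C_i$ be the union of the $i$th pieces. Try $C_1,\dots,C_k$, and put $w_i=\sqrt{k/|E|}\,g(\mathbf 1_{C_i})$, with average $\bar w$.

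The functions $\mathbf 1_{C_i}-\mathbf 1_E/k$ integrate to zero on every old interval, so they are orthogonal to all earlier trials. Given the past, $(w_i-\bar w)_i$ is therefore distributed as $k$ independent standard normals minus their average. Draw a private standard normal $\eta$ for the group and set
$$\zeta_j=w_i-\bar w+\eta/\sqrt k\quad\text{on }C_i .$$
For each $\omega$, the label $\zeta_j(\omega)$ is standard normal given the past. Hence $\xi_j(\omega)=\sum_{i\le j}s_i\zeta_i(\omega)$ is a copy of the chosen walk. Commit to $S=\{\xi_r>\frac12\}$.

*Comparing with the posterior mean.* The increment $M_j-M_{j-1}$ has two parts. The first equals $\sqrt{k/|E|}\,(w_i-\bar w)$ on each $C_i$. The second comes from the at most $J$ directions $\mathbf 1_E$ and has mean squared norm at most $J$.

On each group, replacing $\sqrt{k/|E|}$ by $s$ changes the first part by mean squared norm at most $(\sqrt k-s\sqrt{|E|})^2\le1$. The term $s\eta/\sqrt k$ has mean squared norm $s^2|E|/k\le1$. Summing over rounds, $\|M_r-\xi_r\|_2\le3r\sqrt J$. The expected payoff is thus at least
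$$m\,\mathbb E(\xi_r-\tfrac12)_+-3r\sqrt{Jm}.$$
The number of trials is bounded, and its mean $\bar n$ is at most $m\,\mathbb E\xi_r^2+rJ$. For large $m$ the ratio of payoff to $\bar n$ is close to $B_r$.

*A hard budget.* Given $n$ and $\varepsilon>0$, run $\lfloor n/((1+\varepsilon)\bar n)\rfloor$ independent copies in parallel on disjoint intervals. If the budget is about to be exceeded, stop and commit to the empty set. By the law of large numbers this has probability $o(1)$. The total payoff has $L^2$ norm $O(n)$, so stopping costs $o(n)$.

*Transfer.* Only finitely many sets can arise, since each round assigns finitely many intervals to finitely many groups. Let $a_1,\dots,a_p$ be the measures of the atoms these sets generate. Send a set to the point of the sheet whose $i$th coordinate is $a_i/(2b^2)$ if the set contains atom $i$, and $0$ otherwise. Then $-2b^2\log R$ is the measure of the symmetric difference, and Lemma 1(b) applies. □

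**Theorem 4 (Root-exponential law).** *As $r\to\infty$,*
$$\log\frac1{\delta_r}=\sqrt{\theta r}+O(r^{1/3}),\qquad\theta=\frac12-\log\frac32 .$$

Appendix A constructs the walk and Appendix B shows that none does better. Together with Theorems 1–3, this establishes Table 1. In particular, for large $r$ and large budgets the tree code beats every $\ell_1$ landscape, although with one trial it pays the same $A_\infty$ as the OU line.

The sheet has unbounded dimension, but restricting the dimension does not by itself lower the bound.

**Proposition 2 (An extremal landscape on the line).** *Let $q_j=2^{j^2}$. The stationary process on $\mathbb R$ with*
$$R(0,t)=\exp\Big(-\sum_{j\ge1}\operatorname{dist}(t/q_j,\mathbb Z)\Big)$$
*is an $\ell_1$ landscape, has the law of an OU process on every unit interval, and satisfies $\Gamma_X(n,r)/n\to B_r$ for every fixed $r$.*

*Proof.* Distance on a circle is half the measure of the symmetric difference of two half-circles, so the exponent is an $L^1$ metric. For $|t|\le1$ it equals $|t|\sum_jq_j^{-1}$.

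We adapt the transfer step above. Let $x_i=a_i/(2b^2)\le\frac12$ and $I=\lceil b\rceil$. Let $t_i$ be the largest multiple of $q_{I+i-1}$ not exceeding $x_iq_{I+i}$. Send a set to the sum of the $t_i$ over its atoms.

A difference of two such points is $t=\sum_i\epsilon_it_i$ with $\epsilon_i\in\{0,\pm1\}$. The $j$th term of the exponent vanishes for $j\le I$. It equals $|\epsilon_i|x_i+O(q_{j-1}/q_j)$ for $j=I+i$, and $O(q_{j-1}/q_j)$ for $j>I+p$. The total error is $O(4^{-I})=o(b^{-2})$, so Lemma 1(b) applies. □

## 8 The limits in business terms

These results describe the best case for a firm with a very strong incumbent. If the distance between strategies adds up over features, a single wave of pilots earns no more per pilot than Cotton's lone trial. Staging can raise that return by a factor approaching $1/(2A_\infty)\approx2.47$, and no further.

The landscape matters for the timetable. On the best metric landscape, each halving of the remaining shortfall takes a bounded number of extra rounds. When distance adds up over features, the total number of rounds grows like the square of the number of halvings.

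## 9 Discussion

With one trial, the metric hypothesis fixes the value. With many, it fixes the fastest rate at which rounds can recover the value of a smooth landscape. The stronger $L^1$ hypothesis, which one trial cannot detect, changes that rate from exponential to root-exponential.

The results have limits. The incumbent tends to infinity before the budget does. Theorems 1 and 2 determine the metric shortfall only up to a constant factor, and we do not know the best metric constant even for one round. The error term in Theorem 4 makes it uninformative for small $r$, where (6) should be used directly. Finally, the process in Proposition 2 has correlations that return close to one at long range. We do not claim that the ordinary OU line, or an isotropic exponential field, attains $B_r$ at large budgets.

## A Constructing the walk

In both appendices $r$ is large, $L=\sqrt{\theta r}$, $K=r^{1/3}$, and implied constants are absolute. Write $d_j=d(\xi_j)$ and $x_-=\max(-x,0)$. When $d_{j-1}>0$, put $\sigma_j=s_j/d_{j-1}$, and reverse the sign of $Z_j$ if $\xi_{j-1}>\frac12$. Then
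$$d_j=\min\big\{d_{j-1}(1+\sigma_jZ_j),\ 1-d_{j-1}(1+\sigma_jZ_j)\big\}.\tag{7}$$
This appendix proves $\delta_r\le e^{-L+O(K)}$.

**A potential.** For $1\le a\le\frac32$ put
$$k(a)=\frac3a-\frac1{a^2}-\frac32+\log\frac{2a}3,\qquad\beta(a)=a\sqrt{k(a)} .$$
Then $k'(a)=-(a-1)(2-a)/a^3$, $k(1)=\theta$, and $k(\frac32)=\frac1{18}$. With $\ell$ steps left and current distance $0<d\le\frac12$, define
$$\chi=\max_a\big\{\beta(a)\sqrt\ell+a\log d\big\},\qquad U_\ell(d)=d^2e^{-\chi}=\min_a\,d^{2-a}e^{-\beta(a)\sqrt\ell}.$$
Set $U_\ell(d)=0$ for $d\le0$. For $\ell\ge1$, any maximizer $a$ satisfies
$$\frac{\chi\,\beta(a)}{\sqrt\ell}\le\frac{(a-1)(2-a)}2 .\tag{8}$$
Indeed, if $a<\frac32$ the derivative in $a$ is nonpositive. This reads $\chi/a+a\sqrt\ell\,k'(a)/(2\sqrt{k(a)})\le0$, which rearranges to (8). If $a=\frac32$, use $\chi\le\beta(a)\sqrt\ell$ and $\beta(\frac32)^2=\frac18$. Combining (8) with $\chi\le\beta(a)\sqrt\ell$ also gives $\chi\le\sqrt{\ell/8}$.

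**The rule.** Start at $x=16e^{K-L}$. While $d>0$ and $\chi>K$, step with
$$\sigma^2=\frac1{2\chi}.$$
Stop for good as soon as $d\le0$ or $\chi\le K$. This happens at $\ell=0$ at the latest. Whenever the walk moves, $\ell\ge8K^2$ and $\sqrt{2/\ell}\le\sigma^2\le1/(2K)$. After it stops, the potentials below keep their stopping values.

We use two elementary bounds, the second uniform over $\frac12\le p\le1$:
$$\sqrt\ell-\sqrt{\ell-1}\le\frac{1+1/\ell}{2\sqrt\ell},\qquad\mathbb E(1+\sigma Z)_+^p\le1-\tfrac12p(1-p)\sigma^2+O(\sigma^4).\tag{9}$$
The second holds because $(1+u)_+^p$ differs from its cubic Taylor polynomial by $O(u^4)$ on the whole line.

**The squared distance is small.** Consider a move from $d$ to $d'$. Let $a$ be the current maximizer and $p=2-a$. By (8), $\frac12p(1-p)\sigma^2\ge\beta(a)/(2\sqrt\ell)$. Then (7) and (9) give, conditionally on the past,
$$\mathbb EU_{\ell-1}(d')\le d^pe^{-\beta(a)\sqrt{\ell-1}}\,\mathbb E(1+\sigma Z)_+^p\le U_\ell(d)\,e^{O(K^{-2})}.$$
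There are at most $K^3$ moves, and $U_r(x)\le xe^{-L}$ by taking $a=1$. So the expected potential is at most $xe^{-L+O(K)}$ at all times.

If the walk stops inside $(0,1)$, then $d^2\le e^KU_\ell(d)$. To control exits, use $\mathbb E(Z-t)_+^2\le\frac12e^{-t^2/2}$ for $t\ge0$. Each move then satisfies
$$\mathbb E(d')_-^2\le2d^2\,\mathbb E(1+\sigma Z)_-^2\le d^2e^{-\chi}=U_\ell(d).$$
Adding the contributions of stopping inside and of the at most $r$ chances to exit,
$$\mathbb Ed_r^2\le(e^K+r)\,xe^{-L+O(K)}=xe^{-L+O(K)}.\tag{10}$$

**The variance is large.** Consider $\tilde U_\ell(d)=\sqrt{d_+}\,e^{-\frac12\sqrt{\theta\ell}}$. By (9), a move multiplies its conditional mean by at most
$$\exp\Big(\frac{\sqrt\theta\,(1+1/\ell)}{4\sqrt\ell}-\frac{\sigma^2}8+O(\sigma^4)\Big)\le1,$$
because $\sigma^2\ge\sqrt{2/\ell}$ and $\sqrt\theta/4<\sqrt2/8$. If the walk stops inside, then $\sqrt{\theta\ell}+\log d\le\chi\le K$, so $d\le e^{K/2}\tilde U_\ell(d)$. Hence
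$$\mathbb E(d_r)_+\le e^{K/2}\,\tilde U_r(x)=x/4 .$$
Since $y(1-y)\le d(y)_+$ for all $y$, we get $\operatorname{Var}\xi_r=x-x^2-\mathbb E\,\xi_r(1-\xi_r)\ge x/2$.

The shifted walk $\xi_j-x$ starts at zero and has final second moment at least $x/2$. By (10), $\mathbb E\,d(\xi_r-x)^2\le2\mathbb Ed_r^2+2x^2\le xe^{-L+O(K)}$. Thus $\delta_r\le e^{-L+O(K)}$. □

## B No walk does better

Small steps cannot finish in time, and large steps risk leaving $[0,1]$. A single change of measure accounts for both.

**Lemma 2 (Too few steps).** *Every controlled walk with $d_0\ge e^{-L}$ has $\mathbb Ed_r^2\ge e^{-2L-O(K)}$.*

*Proof.* Put $\Lambda=L/\theta$. For $0\le\tau<\Lambda$ define
$$v(\tau)=\Big(\frac32-\frac\Lambda{\Lambda-\tau}\Big)_+,\qquad p=v+\frac12,\qquad u(\tau)=\int_0^\tau v,\qquad\psi(\tau)=2u(\tau)-\frac12\int_0^\tau p^2 .$$
The function $u$ is nondecreasing, with maximum $\theta\Lambda=L$. Direct integration gives
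$$\psi(\tau)=\begin{cases}\tau-\dfrac{\Lambda\tau}{2(\Lambda-\tau)}&\tau\le\Lambda/3,\\[6pt](\Lambda-\tau)/8&\tau\ge\Lambda/3,\end{cases}\qquad\quad 2\int_0^\Lambda\psi=\theta\Lambda^2=r .$$
Thus $\psi\ge0$ and $|\psi'|\le\frac12$. Extend $\psi$ by zero beyond $\Lambda$.

*A stopping time.* Let $\tau_j=\sum_{i\le j}\sigma_i^2$. Let $\nu$ be the first $j\ge0$ at which one of the following holds:

1. $j=r$;
2. $j\ge1$ and $|\sigma_jZ_j|>\frac12$;
3. $2\sigma_{j+1}^2\,(\psi(\tau_j)+K)>1$.

Until condition 2 occurs we have $d_j>0$, so $\sigma_{j+1}$ is defined. It is known at time $j$, so $\nu$ is a stopping time. For $1\le j\le\nu$ we have $\sigma_j^2\le1/(2K)$. Moreover $\psi<\psi(\tau_{j-1})+K$ on $[\tau_{j-1},\tau_j]$, so $2\int_{\tau_{j-1}}^{\tau_j}\psi<1$. Summing over at most $r$ steps shows $\tau_\nu<\Lambda$.

*The tilt.* Define $\mathbb Q$ on $\mathcal F_\nu$ by giving $Z_j$ the conditional mean $p_j\sigma_j$ for $j\le\nu$, where $p_j=p(\tau_{j-1})$. Under $\mathbb Q$ the variables $\tilde Z_j=Z_j-p_j\sigma_j$ are conditionally standard normal, and
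$$\log\frac{d\mathbb P}{d\mathbb Q}=-\sum_{j\le\nu}p_j\sigma_j\tilde Z_j-\frac12\sum_{j\le\nu}p_j^2\sigma_j^2 .$$
Condition 2 occurs by time $\nu$ with $\mathbb Q$-probability at most $re^{-\Omega(K)}=o(1)$. Outside that event,
$$\log(1+\sigma_jZ_j)=v(\tau_{j-1})\sigma_j^2+\sigma_j\tilde Z_j-\tfrac12\sigma_j^2(\tilde Z_j^2-1)+O\big(\sigma_j^3(1+|\tilde Z_j|^3)\big).$$

The martingale terms in these two displays have total variance $O(\Lambda)=o(K^2)$. The remainders have total mean $O(\Lambda/\sqrt K)=O(K)$. Since $v$ and $p^2$ are bounded and monotone, their Riemann sums differ from the integrals by $O(1)$.

Write $S_j=\sum_{i\le j}\log(1+\sigma_iZ_i)$. By the inequalities of Doob and Markov, there is an event $\mathcal G\in\mathcal F_\nu$ with $\mathbb Q(\mathcal G)\ge\frac12$ on which condition 2 does not occur and
$$\max_{j\le\nu}|S_j-u(\tau_j)|=O(K),\qquad\log\frac{d\mathbb P}{d\mathbb Q}\ge-\frac12\int_0^{\tau_\nu}p^2-O(K).$$

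On $\mathcal G$, equation (7) gives $d_j\ge\min\{d_{j-1}(1+\sigma_jZ_j),\frac14\}$. Iterating, and using that $u$ is nondecreasing and at most $L$,
$$\log d_\nu\ge\min\Big\{-L+S_\nu,\ \log\tfrac14+\min_{i\le\nu}(S_\nu-S_i)\Big\}\ge-L+u(\tau_\nu)-O(K).$$
Therefore, on $\mathcal G$,
$$d_\nu^2\,\frac{d\mathbb P}{d\mathbb Q}\ge e^{-2L+\psi(\tau_\nu)-O(K)}.\tag{11}$$

*After the stopping time.* We claim that on $\mathcal G$, under the original measure,
$$\mathbb E[d_r^2\mid\mathcal F_\nu]\ge d_\nu^2\,e^{-\psi(\tau_\nu)-O(K)}.\tag{12}$$
This is clear if $\nu=r$. Otherwise condition 3 holds, so $\sigma_{\nu+1}>1/t$ with $t=\sqrt{2(\psi(\tau_\nu)+K)}$. The squared distance to $[0,1]$ is convex and at most $d^2$, so later steps cannot reduce its mean. Hence
$$\mathbb E[d_r^2\mid\mathcal F_\nu]\ge d_\nu^2\,\mathbb E(Z/t-1)_+^2\ge d_\nu^2\,t^{-4}\,\mathbb P(Z\ge t+1/t)\ge c\,d_\nu^2\,t^{-5}e^{-t^2/2}$$
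for an absolute constant $c>0$. Since $1\le t=O(r^{1/4})$, this proves (12). Multiply (11) by the factor $e^{-\psi(\tau_\nu)-O(K)}$ from (12) and integrate over $\mathcal G$ under $\mathbb Q$. □

**Completing the proof of Theorem 4.** Let the walk start at zero. Put $\Delta=\mathbb Ed_r^2$ and $\epsilon=e^{-L}$, and let $\rho$ be the first time at which $\xi_j\ge\epsilon$. For all $y$ we have $(y-\frac12)_+\le y+\epsilon+y_-^2/\epsilon$. Apply this on $\{\rho\le r\}$ and use optional stopping:
$$\mathbb E(\xi_r-\tfrac12)_+\le2\,\mathbb E[\xi_\rho;\rho\le r]+\Delta/\epsilon.\tag{13}$$

Suppose first that $\xi_\rho\le4\epsilon$. Apply Lemma 2 conditionally on $\mathcal F_\rho$, padding the walk with steps of size zero. It gives $\mathbb E[d_r^2\mid\mathcal F_\rho]\ge\epsilon'\xi_\rho$ for some $\epsilon'=e^{-L-O(K)}\le\epsilon$ depending only on $r$. This case contributes at most $\Delta/\epsilon'$ to $\mathbb E[\xi_\rho;\rho\le r]$.

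For larger jumps, use the symmetry of a Gaussian step. Let $f(y)=y_-^2$ and
$$h(x,y)=f(y)+f(2x-y)-2f(x).$$
Convexity gives $h\ge0$. If $x<\epsilon$ and $y>4\epsilon$, then $h(x,y)\ge y^2/4\ge\epsilon y$, as one checks separately for $x\ge0$ and $x<0$. By symmetry, $\mathbb Eh(\xi_{j-1},\xi_j)=2\,\mathbb E[f(\xi_j)-f(\xi_{j-1})]$. Summing over $j$ shows that the case $\xi_\rho>4\epsilon$ contributes at most $2\,\mathbb Ef(\xi_r)/\epsilon\le2\Delta/\epsilon$.

By (13), $\mathbb E(\xi_r-\frac12)_+\le7\Delta/\epsilon'$. Hence $\mathbb E\xi_r^2=\Delta+2\,\mathbb E(\xi_r-\frac12)_+\le15\Delta/\epsilon'$, and $\delta_r\ge\epsilon'/15=e^{-L-O(K)}$. □
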